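# Bayes-Optimal Classification in Polynomial Time with Confidence Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent label noise can make an easy classification problem computationally intractable. Soft labels remove this obstacle, and we show that confidence differences do as well. In *confidence-difference (ConfDiff) classification*, the learner sees independent pairs of instances and only the difference between their probabilities of being positive. We prove that every class that is PAC learnable in polynomial time without noise can be learned from such pairs, in polynomial time, to within any fixed $\varepsilon$ of the Bayes risk. The only distributional assumption is that the class contains a Bayes classifier. Under Massart noise with a fixed margin, the time is also polynomial in $1/\varepsilon$, and this extends to multi-class problems. For halfspaces we obtain time $\mathrm{poly}(d)\,2^{O(1/\varepsilon)}$ with no noise condition, whereas the same task with hard labels is cryptographically hard even for constant $\varepsilon$. All guarantees tolerate bounded additive noise of unknown law in the differences. We also prove that the exponent of our reduction has the optimal order, and that the signs of the differences do not suffice for statistical query algorithms.

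## 1 Introduction

Learning algorithms are easiest to design when every label is correct. Real labels are random, and how random they are varies between instances. This alone can destroy tractability. Consider halfspaces under Massart noise [5], where each label is flipped with an instance-dependent probability bounded by a constant below $1/2$. Without noise, the problem is a linear program. With noise, efficient algorithms reach an error close to the *bound* on the flip probability [6], which can be far above the Bayes risk. Approaching the Bayes risk takes superpolynomial time if learning with errors (LWE) is subexponentially hard [7]. It is also hard for statistical query (SQ) algorithms [8, 9].

Soft labels remove the obstacle, since thresholding $p(y=+1\mid x)$ at $1/2$ reveals the Bayes label. Because soft labels are difficult to elicit, Wang et al. [1] proposed ConfDiff classification, in which an annotator reports only the difference of two such probabilities. They derived an unbiased risk estimator and an estimation error bound; see [2, 3] for later developments. These guarantees have the same order as the usual ones for hard labels, and they presuppose that the empirical risk can be minimized. They leave open the question that motivates the setting: does a difference of confidences retain an advantage of soft labels that hard labels and plain comparisons lack?

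We answer this question for computation. The table shows the resulting picture for halfspaces under Massart noise, with an arbitrary marginal distribution.

| Supervision | Bayes risk $+\,\varepsilon$ in polynomial time? |
|---|---|
| Hard labels | No, under subexponential LWE [7] |
| Pairwise-comparison (Pcomp) data [4] | No, since hard labels simulate them |
| Sign of the confidence difference | Not by SQ algorithms (Theorem 5) |
| Confidence difference, even with additive noise | **Yes (Theorem 1)** |
| Soft labels | Yes, by thresholding |

One special case is easy. If all flip probabilities are below $1/3$ and the differences are exact, a pair has opposite Bayes labels exactly when its difference exceeds $1/3$ in absolute value. In general, however, two positive instances can differ far more than a positive and a negative one. Moreover, an instance typically occurs only once, so there is no common reference against which to recover soft labels.

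Earlier noise-tolerant algorithms with comparisons let the learner choose which instances to compare [11, 12], whereas our pairs are random. Kearns [10] gave a general reduction to noise-free learning, for SQ learners and a flip probability that is the same everywhere. The closest work on real-valued responses is that of Diakonikolas et al. [13], who learn generalized linear models under additive oblivious noise. They assume that the regression function is a monotone Lipschitz function of one linear form. We assume nothing about the posterior probability beyond the side of $1/2$ on which it lies.

Our proofs use several known tools. Exponential tilting is classical (see [14]). Our decision tree uses the square-root potential of Kearns and Mansour [15] and balances the classes at each node, as in [16]. The halfspace algorithm combines Forster transforms [17] with a multicalibration iteration [18]. The SQ bounds adapt the hidden-direction constructions of [19, 8, 9].

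The contributions are as follows:

- We reduce Bayes-optimal ConfDiff classification to noise-free PAC learning, for every class and every learner. At fixed accuracy, the two tasks are solvable in polynomial time for exactly the same classes.
- We give a halfspace algorithm whose exponent in the dimension does not depend on the accuracy. We also treat multi-class problems, which [1] left open.
- We prove that the exponent of the reduction is optimal up to a constant factor. For SQ algorithms, we prove that signs alone are insufficient, and that noisy differences force an exponential dependence on a power of $1/\varepsilon$.

## 2 Preliminaries

This section fixes the learning goal and the forms of supervision that we compare.

### 2.1 Binary Classification

Let $P$ be the marginal distribution on $\mathcal X$. Write $\eta(x)=p(y=+1\mid x)$, $u(x)=\eta(x)-1/2$ and $\pi_+=\mathbb E\,\eta(x)$. Let $R(g)=\mathbb P(g(x)\ne y)$, and let $R^*$ be the Bayes risk. Throughout, we assume that the class $\mathcal G$ contains a Bayes classifier $g^*$, that is, $u\,g^*\ge0$ almost surely. Then
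$$R(g)-R^*=2\,\mathbb E\big[|u(x)|\,\mathbf 1\{g(x)\neq g^*(x)\}\big].$$
The distribution has *margin* $\gamma$ if $|u|\ge\gamma$ almost surely. This is Massart noise with flip probability at most $1/2-\gamma$. We assume a margin only where stated. Running time counts operations on reals, including $\exp$ and square roots.

### 2.2 Learning with Clean Labels

An *$(m,T,\beta)$-clean learner* for $\mathcal G$ receives $m$ independent examples $(x,g(x))$, where $x\sim Q$ for an arbitrary $Q$ and $g\in\mathcal G$. With probability at least $2/3$, it returns $h$ with $Q(h\ne g)\le\beta$. On every input, it halts in time $T$ and returns a classifier that can be evaluated in time $T$. We take $m\ge1/\beta$ without loss of generality.

The default accuracy is $\beta=1/128$. By boosting [20], a polynomial-time clean learner exists exactly when $\mathcal G$ is PAC learnable in polynomial time.

### 2.3 Pairwise Comparisons

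Pcomp data [4] are obtained by drawing two labeled examples, discarding the pair if its labels are $(-1,+1)$, and erasing the labels. They can therefore be simulated from hard labels. We also consider *sign data* $(x,x',\operatorname{sign}(\eta(x')-\eta(x)))$, which give the true order of two independent instances.

### 2.4 Confidence-Difference (ConfDiff) Classification

**Definition 1.** A ConfDiff example is a triple $(x,x',c)$ with
$$c=\eta(x')-\eta(x)+\zeta ,$$
where $x\sim P$, $x'\sim P$ and $\zeta$ are independent. The noise $\zeta\in[-1,1]$ has mean zero, and its law is unknown.

The model of [1] is the case $\zeta=0$, which we call *exact*. As in [1], the learner also receives a value $\bar\pi_+\in[0,1]$ for the class prior.

## 3 The Proposed Approach

We first extract nearly clean labels from ConfDiff data and then turn them into a general reduction. Proofs are in the appendix.

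### 3.1 Exponential Tilting

The estimator of [1] is linear in $c$. We use the exponential of $c$, which turns the unknown partner into a constant factor. For $\theta\in\mathbb R$ and a region $S$ with $P(S)>0$, define
$$M_\theta(S)=\mathbb E[e^{\theta u(x)}\mid x\in S],\qquad dQ_{\theta,S}\propto \mathbf 1_S\,e^{\theta u}\,dP .$$
Given an example, accept $x$ with probability $e^{-\theta c-2|\theta|}\in[e^{-4|\theta|},1]$. By independence,
$$\mathbb E[e^{-\theta c}\mid x]=e^{\theta u(x)}\;\mathbb E\,e^{-\theta(u(x')+\zeta)}. \tag{1}$$
Hence an accepted instance that lies in $S$ has exactly the law $Q_{\theta,S}$.

Write $u_\pm=\max(\pm u,0)$. The conditional excess risk of the best constant label on $S$ is
$$\iota(S)=2\min\{\mathbb E[u_+\mid S],\ \mathbb E[u_-\mid S]\}.$$

**Lemma 1.** Let $\lambda,B>0$.

1. If $M_\lambda(S)\ge B$ and $M_{-\lambda}(S)\ge B$, then $Q_{\lambda,S}(g^*=-1)\le1/B$ and $Q_{-\lambda,S}(g^*=+1)\le1/B$.
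2. Otherwise $\iota(S)\le 2\ln(1+B)/\lambda$. Under margin $\gamma$, also $\iota(S)\le Be^{-\lambda\gamma}$.

Thus every region either supplies nearly clean examples of both classes or needs no further learning.

### 3.2 Reduction to Noise-Free Learning

The tilted distributions can concentrate on a tiny part of $S$, so a classifier that separates them may be useless on the rest. It still makes progress in the potential $P(S)\sqrt{M_\lambda(S)M_{-\lambda}(S)}$. This leads to the following procedure.

1. At a node $S$, run the clean learner on draws from $Q_{\lambda,S}$ labeled $+1$ and draws from $Q_{-\lambda,S}$ labeled $-1$.
2. If the result separates these two distributions on fresh data, split $S$ accordingly. Recurse to depth $O(\lambda+\log(1/\varepsilon))$.
3. Label each leaf by the sign of the average of $\bar\pi_+-1/2-c$ over the examples whose first instance lies in it.

**Theorem 1.** Suppose that $\mathcal G$ has an $(m,T,1/128)$-clean learner, and let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that, from ConfDiff data, returns $\widehat g$ satisfying
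$$R(\widehat g)-R^*\le\varepsilon+2|\bar\pi_+-\pi_+|$$
with probability at least $1-\delta$. It uses at most $n$ pairs, at most $n$ calls to the clean learner, and time $O(Tn)$, where
$$n=\begin{cases}m^{O(1/\varepsilon)}\,\mathrm{polylog}(1/\delta)&\text{in general},\\ (m/\varepsilon)^{O(1/\gamma)}\,\mathrm{polylog}(1/\delta)&\text{under a given margin }\gamma.\end{cases}$$

The clean learner needs no tolerance to noise: it may be linear programming or Gaussian elimination. For halfspaces, the learner of [21] makes the number of operations independent of the bit length. The reduction also has a converse.

**Corollary 1.** For classes $\mathcal G_d$ indexed by a size parameter $d$, the following are equivalent when the prior is known.

1. $\mathcal G_d$ is PAC learnable in polynomial time without noise.
2. For every fixed $\varepsilon$, excess risk $\varepsilon$ is achievable from ConfDiff data in time $\mathrm{poly}(d)$.
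3. For every fixed margin $\gamma$, excess risk $\varepsilon$ is achievable from ConfDiff data in time $\mathrm{poly}(d,1/\varepsilon)$.

### 3.3 Halfspaces

In Theorem 1, $\lambda$ grows with $\log m$ because the whole training sample must be clean. For halfspaces, a tilt independent of the dimension is enough.

**Theorem 2.** Let $\mathcal G$ be the class of halfspaces on $b$-bit integer vectors in dimension $d$. The guarantee of Theorem 1 is achievable, with no margin, in time $\mathrm{poly}(d,b,\log(1/\delta))\cdot2^{O(1/\varepsilon)}$.

### 3.4 Multi-Class Classification

With $K$ classes, let $\eta(x)$ be the vector of posterior probabilities. The learner knows the class priors and observes $c=\eta(x')-\eta(x)+\zeta$, with independent mean-zero noise $\zeta\in[-1,1]^K$. Margin $\gamma$ now means that $\eta_{g^*(x)}(x)\ge\eta_k(x)+\gamma$ for all $k\ne g^*(x)$.

**Theorem 3.** Fix $K$ and $\gamma$. If a family $\mathcal G_d$ of $K$-class classifiers is PAC learnable in polynomial time without noise, then under margin $\gamma$, excess risk $\varepsilon$ is achievable from ConfDiff data with probability $1-\delta$ in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$.

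The Bayes label may have probability well below $1/2$, so tilting a single coordinate need not give clean labels. The proof searches a lattice of tilts.

## 4 Lower Bounds

This section examines the costs in Theorems 1 and 2 and the role of the magnitude of $c$.

### 4.1 Optimality of the Exponent

A *black-box reduction* receives $n$ pairs and the exact prior. It may call a clean learner $q$ times on labeled samples of its choice, and it has no other access to $\mathcal G$. Its computation is unrestricted, and the budgets $n$ and $q$ depend only on $m$ and $\gamma$.

**Theorem 4.** Let $\gamma\le1/10$, let $m$ exceed an absolute constant, and put $k=\lfloor m/256\rfloor$. Suppose that a black-box reduction attains excess risk $\gamma/2$ with probability $2/3$ from exact differences. Suppose that it does so for every class, every clean learner of sample size $m$, and every distribution with margin $\gamma$. Then
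$$n\ge\tfrac13\,k^{1/(20\gamma)}\qquad\text{or}\qquad q\ge\tfrac13\,e^{\sqrt k/16}.$$

Hence the exponents $1/\gamma$ and $1/\varepsilon$ in Theorem 1 both have the optimal order among such reductions.

### 4.2 Signs and Noisy Differences

An SQ algorithm [10] adaptively chooses $[-1,1]$-valued functions of one example and receives their expectations up to an adversarial error, called the tolerance. We say that it has *complexity $H$* if it makes at most $H$ queries of tolerance at least $1/H$. Below, it knows the prior and the noise law. It may also query a separate source of hard-labeled examples.

**Theorem 5.** There is a constant $a>0$ such that the following holds for large $d$ and small $\varepsilon$, where $r_d=(\log d/\log\log d)^2$ and $\mathcal G$ is the class of halfspaces in $\mathbb R^d$.

1. From sign data, no SQ algorithm of complexity $2^{a r_d}$ attains excess risk $1/12$ with probability $2/3$ on all distributions. This holds even under margin $1/12$ and without ties.
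2. From ConfDiff data, no SQ algorithm of complexity $2^{a\min\{\varepsilon^{-2/5},\,r_d\}}$ attains excess risk $\varepsilon$ with probability $2/3$ for all distributions and noise laws.

The first bound is superpolynomial in $d$. It supports the choice in [1] to ask annotators how much two confidences differ. The second shows that an SQ algorithm of complexity $\mathrm{poly}(d)f(\varepsilon)$ that tolerates the noise allowed in Theorem 2 needs $f(\varepsilon)=2^{\Omega(\varepsilon^{-2/5})}$.

## 5 Conclusion

At fixed accuracy, or under a fixed margin, confidence differences make Bayes-optimal classification tractable for exactly the classes that are tractable without noise. They thus keep a computational advantage of soft labels over hard labels and comparisons. It remains open whether *exact* differences allow halfspaces to be learned in time $\mathrm{poly}(d,1/\varepsilon)$ with no margin.

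## A Proof of Theorem 1

**Proof of Lemma 1.** Where $g^*=-1$ we have $e^{\lambda u}\le1$, so $Q_{\lambda,S}(g^*=-1)\le1/M_\lambda(S)$. The other tilt is symmetric. This proves the first part.

For the second part, assume by symmetry that $M_\lambda(S)<B$. Jensen's inequality gives
$$\lambda\,\mathbb E[u_+\mid S]\le\ln\mathbb E[e^{\lambda u_+}\mid S]\le\ln(1+B).$$
Under margin $\gamma$, Markov's inequality gives $2\,\mathbb E[u_+\mid S]\le P(u\ge\gamma\mid S)\le Be^{-\lambda\gamma}$. ∎

We analyze the tree in a form that also covers Theorem 3. Let the score $s$ be $u$ in the binary case and the vector $\eta$ in the $K$-class case. Then $\|s\|_\infty\le1$ and $\|c\|_\infty\le2$. Let $\Theta=-\Theta$ be a set of $N$ vectors of $\ell_1$-norm at most $\Lambda$. Define $dQ_{\theta,S}\propto\mathbf 1_Se^{\langle\theta,s\rangle}dP$. As in (1), accepting $x\in S$ with probability $e^{-\langle\theta,c\rangle-2\Lambda}$ samples this law, at rate at least $e^{-4\Lambda}P(S)$.

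Call $S$ *separable* if there are $\theta_1,\theta_2\in\Theta$ and labels $y_1\ne y_2$ such that
$$Q_{\theta_i,S}(g^*\ne y_i)\le 1/(6m),\qquad i=1,2 .$$

**Lemma 2.** Let $\beta=4^{-N}/8$, and suppose that an $(m,T,\beta)$-clean learner is given. With probability $1-\delta$, one can find a partition into at most $2e^\Lambda/\varepsilon$ cells in which the separable cells have total mass at most $2\varepsilon$. The numbers of pairs and calls, and the time divided by $T$, are polynomial in $m,e^\Lambda,4^N,K,1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* Put $D=\lceil\log_2(e^\Lambda/\varepsilon)\rceil$ and start from the root $\mathcal X$. At a node $S$ of depth less than $D$, for every choice of $(\theta_1,\theta_2,y_1,y_2)$ with $y_1\neq y_2$, repeat the following trial $\lceil\log_2(3\cdot2^D/\delta)\rceil$ times with fresh data.

- Generate $m$ examples by choosing $i\in\{1,2\}$ uniformly, drawing $x\sim Q_{\theta_i,S}$ and assigning the label $y_i$. Run the learner to obtain $h$.
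- Set $S_1=S\cap\{h\ne y_1\}$ and $S_2=S\cap\{h=y_1\}$.
- Estimate $Q_{\theta_1,S}(S_1)$ and $Q_{\theta_2,S}(S_2)$ to within $2\beta$. Accept if both estimates are at most $6\beta$.

Split $S$ by the first accepted trial. Make $S$ a leaf if no trial is accepted, or if a fixed budget of pairs runs out. There are fewer than $2^D$ nodes to process. By Chernoff bounds, polynomial sample sizes and a polynomial budget ensure two things, except with probability $2\delta/3$: all estimates are accurate, and the budget suffices at every node of mass at least $\varepsilon2^{-D}$.

Suppose that $S$ is separable, and consider a trial with the witnessing parameters. With probability at least $5/6$, all $m$ labels agree with $g^*$. Couple this run with a run on the same instances labeled by $g^*$. With probability at least $2/3-1/6=1/2$, the output $h$ then has error at most $\beta$ against $g^*$ under the equal mixture of the two tilts. In that case
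$$Q_{\theta_i,S}(S_i)\le Q_{\theta_i,S}(h\ne y_i)\le2\beta+1/(6m)\le3\beta ,$$
and the trial is accepted. Therefore, with probability $1-\delta$, every separable leaf has depth $D$ or mass below $\varepsilon2^{-D}$. Leaves of the second kind have total mass at most $\varepsilon$.

To bound the mass at depth $D$, define
$$\Psi(S)=\prod_{\theta\in\Theta}\big(\mathbb E[\mathbf 1_Se^{\langle\theta,s\rangle}]\big)^{1/N}.$$
Since the elements of $\Theta$ sum to zero, Hölder's inequality gives $P(S)\le\Psi(S)$. Also $\Psi(\mathcal X)\le e^\Lambda$.

An accepted split satisfies $Q_{\theta_i,S}(S_i)\le8\beta=4^{-N}$. Passing from $S$ to $S_i$ therefore multiplies one of the $N$ expectations by at most $4^{-N}$ and increases none. Hence $\Psi(S_i)\le\Psi(S)/4$ for both children. The nodes at depth $D$ have total mass at most $2^D4^{-D}e^\Lambda\le\varepsilon$. ∎

**Lemma 3.** Given a partition into $J$ cells, $\mathrm{poly}(J,1/\varepsilon,\log(1/\delta))$ pairs suffice to label the cells so that, with probability $1-\delta$,
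$$R(\widehat g)-R^*\le\sum_SP(S)\iota(S)+2\varepsilon+2|\bar\pi_+-\pi_+|.$$

*Proof.* We use the identity $\mathbb E[\pi_+-c\mid x]=\eta(x)$, which underlies the estimator of [1]. Let $a_S=\mathbb E[\mathbf 1_Su]$. The variable $\mathbf 1_S(x)(\bar\pi_+-1/2-c)$ has mean $a_S+P(S)(\bar\pi_+-\pi_+)$. Estimate this mean to within $\varepsilon/J$ by $\widehat a_S$, and label $S$ by the sign of $\widehat a_S$.

The best constant label is the sign of $a_S$. If the two signs differ, the additional risk is $2|a_S|\le2|\widehat a_S-a_S|$. Summing over the cells proves the claim. ∎

**Proof of Theorem 1.** Take $\Theta=\{\lambda,-\lambda\}$, so that $\beta=1/128$. Choose $\lambda=2\ln(1+6m)/\varepsilon$ in general, and $\lambda=\ln(6m/\varepsilon)/\gamma$ under a margin. By Lemma 1 with $B=6m$, every cell that is not separable has $\iota(S)\le\varepsilon$. Since $\iota\le1$, Lemmas 2 and 3 give excess risk at most $5\varepsilon+2|\bar\pi_+-\pi_+|$. Rescaling $\varepsilon$ and $\delta$ and substituting $\Lambda=\lambda$ gives the stated costs. ∎

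**Proof of Corollary 1.** Theorem 1 shows that statement 1 implies statements 2 and 3.

Conversely, suppose that clean examples from $Q$ are given, and estimate the class frequencies to within $1/400$. If an estimate is below $1/200$, a constant classifier has error below $1/128$. Otherwise, rejection sampling at constant expected cost produces the equal mixture $P$ of the two class-conditional distributions. This distribution has prior $1/2$, margin $1/2$ and exact differences $c=(y'-y)/2$. Excess risk $1/256$ under $P$ implies error at most $1/128$ under $Q$. So either statement yields a polynomial-time clean learner. ∎

## B Proof of Theorem 2

After appending a constant coordinate, we may assume that $x\ne0$ and that $g^*(x)=+1$ exactly when $\langle w,x\rangle\ge0$.

We use the following consequence of [17, Theorem 1.4 and Proposition 2.4]. Given samples from any distribution on nonzero $b$-bit integer vectors, one can find, with probability $1-\delta$ and in time $\mathrm{poly}(d,b,\log(1/\delta))$, a subspace $V\neq\{0\}$ and an invertible map $A:V\to V$ such that
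$$\mathbb E\langle v,z(x)\rangle^2\ge\frac1{2d}\quad\text{for all unit }v\in V. \tag{2}$$
Here $z(x)=Ax/\|Ax\|$ for $x\in V$, and $z(x)=0$ otherwise.

Apply this to $P(\cdot\mid S)$. Let $\mathcal F_S$ consist of the functions $1$, $\mathbf 1_V$, $z_i$ and $z_iz_j$. All of them are bounded by $1$ in absolute value.

**Lemma 4.** If $M_\lambda(S)\ge2$ and $M_{-\lambda}(S)\ge2$, then some $\phi\in\mathcal F_S$ and some sign $\sigma$ satisfy
$$|\operatorname{Cov}(\phi,e^{\sigma\lambda u}\mid S)|\ge1/(6d^2).$$

*Proof.* All expectations are conditional on $S$. Let $w_V$ be the projection of $w$ onto $V$. If $w_V\neq0$, let $v$ be the unit vector along $A^{-\top}w_V$ and put $\ell=\langle v,z\rangle$. If $w_V=0$, then $u\ge0$ on $V$, and we put $\ell=\mathbf 1_V$. In both cases, using (2),
$$|\ell|\le1,\qquad u\ell\ge0,\qquad\mathbb E\ell^2\ge1/(2d).$$
Moreover, $\ell$ and $\ell^2$ are linear combinations of $\mathcal F_S$ whose coefficients have $\ell_1$-norm at most $d$.

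Define
$$\psi_+=\frac{e^{\lambda u}-1}{M_\lambda(S)-1},\qquad\psi_-=\frac{e^{-\lambda u}-1}{M_{-\lambda}(S)-1}.$$
Both have mean $1$. The first has the sign of $u$, and the second has the opposite sign. Hence, pointwise,
$$(\psi_+-\psi_-)\,\ell=(|\psi_+|+|\psi_-|)\,|\ell|\ge\psi_+\ell^2 .$$
Taking expectations gives
$$\operatorname{Cov}(\psi_+,\ell)-\operatorname{Cov}(\psi_-,\ell)-\operatorname{Cov}(\psi_+,\ell^2)\ge\mathbb E\ell^2\ge1/(2d).$$
One of the three covariances therefore has magnitude at least $1/(6d)$. The denominators of $\psi_\pm$ are at least $1$, so expanding $\ell$ or $\ell^2$ in $\mathcal F_S$ finishes the proof. ∎

**Proof of Theorem 2.** Let $\lambda=3/\varepsilon$ and $Y_\sigma=e^{-\sigma\lambda c-2\lambda}\in[0,1]$ for $\sigma=\pm$. By (1), $\mathbb E[Y_\sigma\mid x]=\kappa_\sigma e^{\sigma\lambda u(x)}$ with a constant $\kappa_\sigma\ge e^{-4\lambda}$. Set
$$\alpha=\frac{e^{-4\lambda}}{24d^2},\qquad\Delta=\frac1{\lceil2/\alpha^2\rceil},\qquad J=(1+1/\Delta)^2 .$$
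We maintain a predictor $f=(f_+,f_-)$ with values in $\{0,\Delta,\dots,1\}^2$, initially zero. Its level sets form a partition into at most $J$ cells. Each round uses fresh data and proceeds as follows.

1. Estimate the cell masses. Select every cell of mass at least $\varepsilon/J$ and no cell of mass below $\varepsilon/(2J)$.
2. For each selected $S$, compute $\mathcal F_S$. Estimate all correlations $\mathbb E[\phi\,(Y_\sigma-f_\sigma)\mid S]$ to within $\alpha/2$.
3. If no estimate has magnitude at least $3\alpha/2$, stop. Otherwise choose one that does, and add $\pm\alpha\phi$ to $f_\sigma$ on $S$, using the sign of the estimate. Clip to $[0,1]$ and round to the grid.

An update uses a true correlation of magnitude at least $\alpha$. Before rounding, it lowers $\mathbb E[(Y_\sigma-f_\sigma)^2\mid S]$ by at least $2\alpha^2-\alpha^2=\alpha^2$. Rounding costs at most $\Delta\le\alpha^2/2$. The total squared error starts at no more than $2$, and each update lowers it by at least $\varepsilon\alpha^2/(4J)$. There are therefore at most $8J/(\varepsilon\alpha^2)$ updates.

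The predictor is evaluated by replaying its updates. Thus, in total time $\mathrm{poly}(d,b,\log(1/\delta))\,e^{O(\lambda)}$, all estimates and transforms succeed with probability $1-\delta$.

Suppose that a selected cell has $M_{\lambda}(S)\ge2$ and $M_{-\lambda}(S)\ge2$. Lemma 4 gives $|\operatorname{Cov}(\phi,Y_\sigma\mid S)|\ge4\alpha$ for some $\phi$ and $\sigma$. Since $f$ is constant on $S$,
$$\operatorname{Cov}(\phi,Y_\sigma\mid S)=\mathbb E[\phi\,(Y_\sigma-f_\sigma)\mid S]-\mathbb E[\phi\mid S]\;\mathbb E[Y_\sigma-f_\sigma\mid S].$$
So either $\phi$ or the constant $1$ has correlation of magnitude at least $2\alpha$, and the algorithm does not stop.

At termination, Lemma 1 with $B=2$ therefore gives $\iota(S)\le2\ln3/\lambda\le\varepsilon$ on all selected cells. The other cells have total mass at most $\varepsilon$. Apply Lemma 3 and rescale $\varepsilon$ and $\delta$. ∎

## C Proof of Theorem 3

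Put $B=K^2$, $L=\lceil(B+1)/\gamma\rceil$ and $N=(2(L+B)+1)^K$. These depend only on $K$ and $\gamma$. Take a clean learner of accuracy $4^{-N}/8$, with sample size $m=\mathrm{poly}(d)$. Define
$$t=\frac{\ln(6mK/\varepsilon)}{\gamma},\qquad\Theta=t\cdot\{-(L+B),\dots,L+B\}^K .$$
For this set, $e^\Lambda$ is polynomial in $m/\varepsilon$.

We claim that $S$ is separable whenever two values of $g^*$ each have conditional mass at least $\varepsilon/K$ in $S$. For each class $j$ of positive mass in $S$, let
$$f_j(\theta)=\ln\mathbb E[\mathbf 1\{g^*=j\}\,e^{\langle\theta,\eta\rangle}\mid S].$$
Call $j$ and $k$ *tied* at $\theta$ if $|f_j(\theta)-f_k(\theta)|<t\gamma$. By the margin condition, the step $\theta\mapsto\theta+t(e_j-e_k)$ increases $f_j-f_k$ by at least $2t\gamma$. Each lattice line in this direction thus contains at most one point where $j$ and $k$ are tied.

A lattice box with $B$ points per side meets at most $2B^{K-1}$ such lines. Summing over pairs of classes, at most $K(K-1)B^{K-1}<B^K$ of its points have a tie. So every such box contains a point $\theta$ without ties. There, the class $j$ that maximizes $f_j(\theta)$ satisfies
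$$Q_{\theta,S}(g^*\ne j)\le Ke^{-t\gamma}\le1/(6m).$$

Find such a point in $t\cdot\{0,\dots,B-1\}^K$, with maximizing class $j$. Choose $k\ne j$ of conditional mass at least $\varepsilon/K$, and translate the box by $tL(e_k-e_j)$. Throughout the translated box,
$$f_k\ge tL\gamma+\ln(\varepsilon/K)\ge tB>0,\qquad f_j\le tB-tL\gamma<0 .$$
A point without ties in this box therefore has a maximizing class other than $j$. Both boxes lie in $\Theta$, which proves the claim.

By Lemma 2, outside cells of total mass $2\varepsilon$, each cell has one Bayes label of conditional mass at least $1-\varepsilon$. Let $J$ be the number of cells. Estimate each $\mathbb E[\mathbf 1_S\eta_k]=\mathbb E[\mathbf 1_S(x)(\pi_k-c_k)]$ to within $\varepsilon/J$, and label $S$ by the largest estimate. The excess risk is at most $2\varepsilon+\varepsilon+2\varepsilon$, and rescaling $\varepsilon$ completes the proof. ∎

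## D Proof of Theorem 4

**The distribution.** Let $L=\lfloor1/(4\gamma)+1/2\rfloor$ and $\tau=1/\lceil\sqrt k\rceil$. Then $L-1\ge1/(10\gamma)$. Define $p_0=1/2$ and $p_j=p_1\tau^{j-1}$ for $1\le j\le L$, with $\sum_jp_j=1$. Since $\tau\le1/2$, we have $1/4\le p_1\le1/2$.

Let $P$ be uniform on $M$ points, where all $p_jM$ are integers. Assign levels to the points uniformly at random, with exactly $p_jM$ points at level $j$. A point at level $j$ has $u=(2j-1)\gamma$. The margin is $\gamma$, the prior does not depend on the assignment, and exactly the points at level $0$ are negative. Let $\mathcal G=\{g^*\}$. We let $M\to\infty$ with everything else fixed.

**The learner.** If the sample contains at least $k$ distinct points labeled $-1$, and all points labeled $-1$ are truly negative, the learner returns $g^*$. Otherwise it *memorizes*: it predicts $-1$ exactly on the points labeled $-1$.

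This is a clean learner. While the unseen negative points have mass above $1/128$, each example is a new negative point with probability above $1/128$. The failure probability is therefore at most $\mathbb P(\mathrm{Bin}(m,1/128)<k)\le1/3$ for large $m$.

**The analysis.** Run the reduction with a dummy learner that always memorizes. Its queries and output then depend only on the data and its own coins. Except with probability $n\tau^{L-1}+o(1)$, the $2n$ sampled points are distinct and no pair has levels differing by $L$. Condition on such data and on the coins.

Call each sampled pair and each unsampled point a *unit*. On any fixed number of units, the conditional law of the levels tends to a product law, uniformly in the choice of points. For a pair with level gap $h<L$, the lower level equals $j$ with probability proportional to $p_jp_{j+h}$. We have $p_1p_{1+h}\ge(\tau/2)\,p_0p_h$. So the pair contains a negative point with probability at most $1/(1+\tau/2)\le e^{-\tau/4}$. An unsampled point is negative with probability $1/2\le e^{-\tau/4}$.

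Any $k$ distinct points meet at least $k/2$ units. They are therefore all negative with probability at most $e^{-\tau k/8}+o(1)$. Consequently, the real and dummy runs differ with probability at most
$$n\tau^{L-1}+qe^{-\tau k/8}+o(1).$$

Given the levels of the sampled points, the remaining labels form a uniformly random, nearly balanced arrangement. The output of the dummy run therefore disagrees with $g^*$ on a fraction $1/2-o(1)$ of the points, with probability $1-o(1)$. Its excess risk is then at least $\gamma-o(1)>\gamma/2$.

Success with probability $2/3$ thus forces $n\tau^{L-1}+qe^{-\tau k/8}\ge2/3$. The theorem follows from $\tau\le k^{-1/2}$ and $\tau k\ge\sqrt k/2$. ∎

## E Proof of Theorem 5

Both parts follow from one construction. The letter $C$ denotes absolute constants.

**Lemma 5.** Let $\mu$ and $\nu$ be laws on $[-1/2,1/2]$ with a common mean $\bar u$, where $\nu$ is concentrated on positive values. Suppose that a pair is annotated with $o(u(x),u(x'))+\zeta$, where $o$ takes at most $J$ values on the supports and $\zeta$ is independent. Suppose also that the laws of this annotation under $\mu\otimes\nu$, $\nu\otimes\mu$ and $\nu\otimes\nu$ are within total variation $\kappa$ of its law under $\mu\otimes\mu$.

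Then, for every large $r$, there is a finite family of distributions in dimension $\exp(O(\sqrt r\log r))$ with the following properties.

- Each has prior $1/2+\bar u$ and a halfspace as Bayes classifier. The law of $u(x)$ is a mixture of $\mu$ and $\nu$.
- On a uniformly random member, any algorithm making $q$ queries of tolerance $\tau\ge4\kappa$ can be given valid answers such that its excess risk is at least $\frac32\mathbb E_\mu u_--\tau$, except with probability $C(q+1)J2^{-r}/\tau$.

*Proof.* **Hermite facts.** Let $\Gamma$ be the standard Gaussian law and $H_j$ its orthonormal polynomials. Let $t_i$ and $w_i$, for $i\le r$, be the nodes and weights of its Gauss quadrature. We use the following standard facts [22, 23].

- The quadrature has positive weights, is exact below degree $2r$, and does not overestimate any even moment. Hence $\sum_iw_ie^{t_i^2/4}\le\int e^{t^2/4}\,d\Gamma=\sqrt2$.
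- The nodes satisfy $t_i^2<4r+2$ and are at least $\pi/\sqrt{r+1/2}$ apart.
- $|H_j(t)|\le2e^{t^2/4}$ and $H_j'=\sqrt j\,H_{j-1}$.

**Construction.** Let $\xi=2^{-r}$, $I_i=[t_i,t_i+\xi]$ and $\rho=\sum_iw_i\,\mathrm{Unif}(I_i)$. The intervals are disjoint. Call $I_i$ *central* if $|t_i|\le2$. There are $O(\sqrt r)$ central intervals, and by Chebyshev's inequality their total weight is at least $3/4$.

For $t\in I_i$, let $U(t)$ be the $(t-t_i)/\xi$-quantile of $\mu$ if $I_i$ is central, and of $\nu$ otherwise. The set $\{U<0\}$ consists of $O(\sqrt r)$ intervals. Up to a null set, it is the negative set of a polynomial of degree $O(\sqrt r)$.

For a unit vector $v\in\mathbb R^{n}$, draw $z$ with $\langle v,z\rangle\sim\rho$ and an independent standard Gaussian component orthogonal to $v$. Set $u=U(\langle v,z\rangle)$, and let $x$ list the monomials of $z$ up to the degree above. The Bayes classifier is then a halfspace in $x$. Write $\mathbb E_v$ for expectation under this distribution, and $\mathbb E_0$ for expectation under standard Gaussian vectors.

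Let $v$ range over a set $\mathcal V$ of $e^{C_1r}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. For any constant $C_1$, a random choice gives such a set with $n=O(r)$. The dimension of $x$ is $(n+1)^{O(\sqrt r)}$, as required.

**Correlation bound.** Call a signed measure $\sigma$ on $\mathbb R^2$ *negligible* in either of two cases:

- (i) $|\sigma|\le\rho\otimes\rho$, and $\sigma$ gives zero mass to every square $I_k\times I_l$;
- (ii) $\sigma=\rho\otimes\rho-\Gamma\otimes\Gamma$.

On $I_k$, the function $H_j$ is bounded by $Ce^{t_k^2/4}$ and varies by at most $C\xi\sqrt j\,e^{t_k^2/4}$. In case (i), this gives $|\sigma(H_i\otimes H_j)|\le C\xi(\sqrt i+\sqrt j)$. For case (ii), it gives $|\rho(H_j)|\le C$ for all $j$, and exactness of the quadrature gives $|\rho(H_j)|\le C\xi\sqrt j$ for $1\le j<2r$. In both cases,
$$\sum_{i,j\ge0}2^{-i-j}\,\sigma(H_i\otimes H_j)^2\le C4^{-r}. \tag{3}$$

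The density $f=d\sigma/d(\Gamma\otimes\Gamma)$ is bounded by $e^{O(r)}$. Put $f_v(z,z')=f(\langle v,z\rangle,\langle v,z'\rangle)$. Recall that
$$\mathbb E_0[H_i(\langle v,z\rangle)H_j(\langle v',z\rangle)]=\mathbf 1\{i=j\}\langle v,v'\rangle^i .$$
By (3), the Gram matrix of the $f_v$ has off-diagonal entries of magnitude at most $C4^{-r}$. Its diagonal entries are $e^{O(r)}$. For any $|F|\le1$, bounding its largest eigenvalue gives
$$\sum_{v\in\mathcal V}(\mathbb E_0[Ff_v])^2\le e^{O(r)}+C|\mathcal V|4^{-r}.$$
Taking $C_1$ large enough, we obtain for every negligible $\sigma$
$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}|\mathbb E_0[Ff_v]|\le C2^{-r}. \tag{4}$$

**Pair queries.** A query $F$ has expectation $\sum_a\mathbb E_v[F_a\mathbf 1\{o=a\}]$, where $F_a(z,z')=\mathbb E_\zeta F(z,z',a+\zeta)$. We make three replacements.

1. Replace each $\mathbf 1\{o=a\}$ by its average on the square that contains $(\langle v,z\rangle,\langle v,z'\rangle)$. This creates at most $J$ error terms of type (i).
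2. The annotation now has one of the four laws in the hypothesis. Replace it by the law under $\mu\otimes\mu$, at cost at most $2\kappa$.
3. Replace $\mathbb E_v$ by $\mathbb E_0$. This creates one error term of type (ii).

The resulting number does not depend on $v$, and we use it as the answer. By (4) and Markov's inequality, it is valid for all but a fraction $CJ2^{-r}/\tau$ of $\mathcal V$.

**Hard-label queries.** A query $F(z,y)$ has expectation
$$\mathbb E_v\big[\pi_+F(z,1)+(1-\pi_+)F(z,-1)\big]+\mathbb E_v\big[(u-\bar u)(F(z,1)-F(z,-1))\big].$$
Since $U$ has mean $\bar u$ on each interval, the second term is of type (i). Replacing $\mathbb E_v$ by $\mathbb E_0$ in the first term creates an error of type (ii). So, with the same failure bound, we may answer as if $z$ were Gaussian and $y$ were independent of it.

**The output.** Fix the coins of the algorithm. With these answers, its queries and its output $h$ do not depend on $v$. Treat $\mathbf 1\{h\ne y\}$ as one more hard-label query. Since $\pi_+>1/2$, its answer is at least $1-\pi_+$. Whenever all $q+1$ answers are valid, we get $R(h)\ge1-\pi_+-\tau$. On the other hand,
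$$R^*=1-\pi_+-2\,\mathbb E_vu_-\le1-\pi_+-\tfrac32\,\mathbb E_\mu u_- .$$
A union bound and an average over the coins complete the proof. ∎

Let $r^*=\Theta(r_d)$ be the largest $r$ for which the dimension bound of Lemma 5 is at most $d$. Unused coordinates are set to zero.

**Proof of part 1.** Let $\mu$ be uniform on $[-\frac16,-\frac1{12}]\cup[\frac5{12},\frac12]$, and let $\nu$ be uniform on $[\frac1{12},\frac14]$. Both laws are continuous and symmetric about $1/6$. Hence $o=\operatorname{sign}(u'-u)$ is a fair coin under all four product laws, and $\kappa=0$ with $\zeta=0$. The margin is $1/12$, and $\mathbb E_\mu u_-=1/16$.

Apply Lemma 5 with $r=r^*$, $q\le2^{r/3}$ and $\tau=2^{-r/3}$. With probability $1-o(1)$, the excess risk is at least $3/32-\tau>1/12$. ∎

**Proof of part 2.** Let $k=\min\{\lfloor(16\varepsilon)^{-2/5}\rfloor,\,r^*\}$ and $Z=\mathrm{Bin}(2k,1/2)-k$. Let $\mu$ and $\nu$ be the laws of $(Z^2-\frac12)/(8k^2)$ given that $Z$ is even and odd, respectively. Both lie in $[-1/8,1/8]$, and $\nu$ is concentrated on positive values.

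Since $\mathbb E[(-1)^ZZ^j]=0$ for $j<2k$, the two laws have the same moments below order $k$. Also, $\mathbb P(Z=0)\ge1/(2\sqrt k)$ gives
$$\mathbb E_\mu u_-\ge k^{-5/2}/16\ge\varepsilon .$$

Take $o=u'-u$, so that $J\le(k+1)^2$. Let $\zeta$ be the sum of $k$ independent uniform variables on $[-1/k,1/k]$. For $|F|\le1$, the function $s\mapsto\mathbb EF(s+\zeta)$ has a $(k-1)$-st derivative that is Lipschitz with constant $k^k$. Within distance $1/8$ of any point, it therefore differs from its Taylor polynomial of degree $k-1$ by at most
$$k^k8^{-k}/k!\le(e/8)^k\le2^{-k}.$$
Exchanging $\mu$ and $\nu$ in one coordinate thus changes the law of $o+\zeta$ by at most $2^{-k}$ in total variation. Hence $\kappa\le2^{1-k}$.

Apply Lemma 5 with $r=k$, $q\le2^{k/3}$ and $\tau=2^{-k/3}$. For large $k$, we have $4\kappa\le\tau<\frac12\mathbb E_\mu u_-$. The excess risk then exceeds $\varepsilon$, except with probability $O(k^22^{-k/3})$. ∎

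## F Limitations

The results are theoretical. The polynomial exponents are large, and the output need not belong to $\mathcal G$. The noise in $c$ must be additive and independent of the pair, which excludes the multiplicative noise used in the experiments of [1]. We assume that $\mathcal G$ contains a Bayes classifier; without this, the problem includes agnostic learning with deterministic labels. Theorem 4 applies only to black-box reductions, and Theorem 5 only to SQ algorithms.
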